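# Extrapolating to the Perfect Annotator: Minimax Preference Optimization without a Difficulty Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections for instance-dependent label noise usually rest on a fitted model of how hard each comparison is. We ask what Direct Preference Optimization (DPO) can achieve when difficulty is an arbitrary unknown function and each comparison is shown to one annotator. We assume symmetric label flips, a $d$-dimensional log-linear policy class with bounded scores, and a known distribution of comparisons.

When the set of possible annotator error profiles is known and error rates stay away from 0 and 1, one convex program gives the minimax clean regret up to constants, over all adaptive routing and gold-labeling rules. We evaluate this program in the logistic skill–difficulty model of Xie, Ma and Wang (2026), with bounded difficulty, $n$ noisy labels and no gold labels. A fixed pool of difficulty-sensitive annotators has a regret floor. A pool that fills an interval of skills, with a common positive difficulty slope, has minimax regret $(d/n)^{\omega+o(1)}$ for an explicit $\omega<1$. A pool that fills any rectangle of skills and positive slopes, however small, has minimax regret

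$$\frac dn\,\exp\Big\{\big(\log\tfrac nd\big)^{1/2+o(1)}\Big\}.$$

Polylogarithmically many annotators suffice, and all of them may be wrong more often than right on hard comparisons. If the annotators' parameters are unknown, such a pool still gives regret $\epsilon$ from $d\,\epsilon^{-1-o(1)}$ noisy labels and $\widetilde O(1/\epsilon)$ gold labels. Gold labels alone would need order $d/\epsilon$.

## 1 Introduction

### 1.1 Motivation and Challenge

DPO (Rafailov et al., 2023) fits a policy to pairwise preference labels, and so it inherits the errors of the people who supply them. Xie, Ma and Wang (2026) treat the collection of these labels as a designed experiment. In their model, annotator $k$ flips the clean label of comparison $z$ with probability

$$\varepsilon_k(z)=\sigma\big(w_k\delta(z)-a_k\big),\tag{1}$$

where $a_k$ is a skill, $w_k$ is a slope and $\delta(z)$ is the difficulty of the comparison. They estimate $\delta$ from gold labels, correct the loss with the estimate, and route comparisons by Fisher information.

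The difficulty function is the weak point of this plan. The correction is guaranteed to be unbiased only under correct specification, and $\delta$ may be as complicated as the preferences themselves. In their experiments it is a network with about $2\times10^5$ weights, fitted on a slice of 5,000 gold comparisons in order to correct 10,000 noisy ones. If that much gold is needed in general, cheap annotators save little.

Dropping the difficulty model looks hopeless. A noisy label has conditional mean $(1-2\varepsilon_k(z))\,\mathbb E[L^*\mid z]$, so a weak preference resembles a hard comparison. Model (1) also allows $\varepsilon_k(z)>1/2$, so even the sign can be wrong. With one label per comparison there is no vote to take. This paper determines what can nevertheless be learned, and at what cost.

### 1.2 Solution and Contribution

Annotators who react differently to difficulty can cancel one another's dependence on it. Suppose that two annotators have reliabilities $1-2\varepsilon_k$ equal to $0.8-0.4\delta$ and $0.8-0.8\delta$, for $\delta\in[0,1]$. Weighting their labels by $2.5$ and $-1.25$ gives reliability exactly 1 on every comparison. The second annotator is never better than the first, yet the correction depends on that annotator. No comparison has to be labeled twice.

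Under the assumptions of Section 2 (symmetric flips, bounded log-linear scores and a known comparison distribution), we prove the following.

1. **The optimal pipeline for a known pool.** A convex program in the annotator weights and workloads determines the minimax regret up to constants (Theorem 1). A one-shot design attains it. Adaptive routing and post-label gold validation improve the worst case by at most a constant factor.

2. **Diversity substitutes for gold.** Under (1), with bounded difficulty and known annotator parameters, there are three regimes: a regret floor, a slow power law and a nearly parametric rate (Theorem 2). The last holds once skills and positive slopes both vary over a sufficiently fine grid. It is within a factor $(n/d)^{o(1)}$ of the rate for $n$ clean labels, and this factor cannot be removed.

3. **Calibration at a cost independent of dimension.** Without any knowledge of the annotators, one projection competes with the best weights, at an extra regret of order $K/m$ for $K$ annotators and $m$ gold labels (Theorem 3).

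The main mathematical result is Theorem 2(iii). Appendix A reviews earlier work, and Appendices B–D contain the proofs.

## 2 Preliminaries and Problem Setup

Section 2.1 fixes the learning objective. Section 2.2 describes the annotators and the pipelines that we compare.

### 2.1 Clean preference risk

A comparison $Z\sim P_Z$ has a clean label $L^*\in\{-1,+1\}$, with $t^*(z)=\mathbb E[L^*\mid Z=z]$. For a DPO score $u_\theta$, the clean risk and the regret are

$$R^*(\theta)=\mathbb E[-\log\sigma(L^*u_\theta(Z))],\qquad \mathrm{Reg}(\theta)=R^*(\theta)-\min_\Theta R^*.$$

**Assumption 1** (Bounded log-linear scores). *$u_\theta(z)=\langle\theta,\phi(z)\rangle$, where $\phi(Z)\in\mathbb R^d$ is square integrable, $\Theta$ is compact and convex, and $|u_\theta|\le U$ on $\Theta$. The distribution $P_Z$ is known.*

The last condition idealizes the fact that unlabeled comparisons are cheap. Upper bounds do not require the policy class to be well specified. For them we restrict $\phi$ to its span and normalize so that $\mathbb E[\phi\phi^\top]=I$. Write $\kappa=\sigma'(U)$.

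### 2.2 Annotators, budgets and pipelines

Annotator $k\in\{1,\dots,K\}$ would give the label $L_k$. Its *reliability* is $r_k(z)=1-2\varepsilon_k(z)$, and $r(z)=(r_1(z),\dots,r_K(z))$ is the *profile* of $z$. We treat gold as source $0$, with $L_0=L^*$ and $r_0=1$.

**Assumption 2** (Symmetric noise). *$\mathbb P(L_k\ne L^*\mid Z,L^*)=\varepsilon_k(Z)$. The profile $r(z)$ is an arbitrary measurable function with values in a compact set $\Gamma\subset[-\gamma,\gamma]^K$, where $\gamma<1$.*

Errors of different annotators may be dependent. Under (1), with $\delta(z)\in I=[-D,D]$ and $D>0$, the set $\Gamma$ is the curve

$$r_k=\tanh\frac{a_k-w_k\delta}{2},\qquad \delta\in I.\tag{2}$$

A *pipeline* draws a finite number of independent comparisons, fixed in advance, and requests labels one at a time. Each request may depend on all the comparisons and all earlier answers. A comparison receives at most one annotator label and at most one gold label.

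The *budget* is a compact convex set $\mathcal B\subset\mathbb R_+^{K+1}$. On every instance, the vector of expected numbers of requests to the sources must lie in $\mathcal B$. This covers capacities, prices and gold budgets.

## 3 Method

Section 3.1 gives the correction and Section 3.2 the routing, both for known $\Gamma$. Section 3.3 removes the need to know $\Gamma$.

### 3.1 Correction by signed annotator weights

Put $\psi(u)=\log(2\cosh(u/2))$. Then

$$R^*(\theta)=\mathbb E\,\psi(u_\theta(Z))-\tfrac12\langle\theta,\mu\rangle,\qquad \mu=\mathbb E[L^*\phi(Z)].$$

Labels enter only through $\mu$. Given an estimate $\widehat\mu$, we solve the convex problem

$$\widehat\theta\in\arg\min_{\theta\in\Theta}\ \mathbb E\,\psi(u_\theta(Z))-\tfrac12\langle\theta,\widehat\mu\rangle.\tag{3}$$

Fix workloads $B\in\mathcal B$ and draw $N\ge\sum_kB_k$ comparisons. Independently send each one to source $k$ with probability $B_k/N$, and otherwise leave it unlabeled. Let $A_i$ be the source of comparison $i$ and $\widetilde L_i$ the label received. For weights $f\in\mathbb R^{K+1}$, define

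$$\widehat\mu_k=\frac1{B_k}\sum_{i:A_i=k}\widetilde L_i\,\phi(Z_i),\qquad \widehat\mu(f)=\sum_kf_k\widehat\mu_k .$$

Unused sources get weight zero. The weights may be negative, and they do not depend on the comparison.

### 3.2 Routing by a convex program

The bias and variance of $\widehat\mu(f)$ are controlled by

$$b(f)=\max_{r\in\Gamma}\Big|1-f_0-\sum_{k\ge1}f_kr_k\Big|,\qquad V(f,B)=\sum_{k\ge0}\frac{f_k^2}{B_k},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. We choose the weights and the workloads together, by solving the convex program

$$\mathcal E=\min_{f,\ B\in\mathcal B}\ \big\{b(f)^2+d\,V(f,B)\big\}.\tag{4}$$

With $n$ noisy labels in total and no gold, the best workloads are $B_k\propto|f_k|$. Writing $\tau=\sqrt{d/n}$, we then have $\Omega(\tau)^2/2\le\mathcal E\le\Omega(\tau)^2$, where

$$\Omega(\tau)=\min_{f:\,f_0=0}\ \big\{b(f)+\tau\|f\|_1\big\}.$$

### 3.3 Calibration by projection

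Suppose that $\Gamma$ is unknown. Route uniformly, with $B_k=n/K$, and let $\mathcal S$ be the span of $\widehat\mu_1,\dots,\widehat\mu_K$. Average $L^*\phi(Z)$ over $m$ fresh gold comparisons. Project this average orthogonally onto $\mathcal S$, and use the result as $\widehat\mu$ in (3). This procedure uses no link function, annotator parameter or difficulty feature.

## 4 Theoretical Investigation

Section 4.1 shows that (4) is the minimax regret. Section 4.2 evaluates it under model (1), and Section 4.3 treats unknown annotators.

### 4.1 Minimax regret of a known pool

**Theorem 1.** *Fix $d$, $U$, $\Gamma$ and $\mathcal B$.*

*(a) Under Assumptions 1 and 2, the pipeline of Sections 3.1–3.2 satisfies $\mathbb E\,\mathrm{Reg}(\widehat\theta)\le\mathcal E/(2\kappa)$.*

*(b) There is a triple $(P_Z,\phi,\Theta)$ satisfying Assumption 1 on which every pipeline with budget $\mathcal B$ has $\mathbb E\,\mathrm{Reg}\ge c\,\mathcal E$ for some label distribution satisfying Assumption 2. The constant $c>0$ depends only on $U$ and $\gamma$. If $\Gamma$ is convex, the bound also holds for pipelines that may send a comparison to several annotators.*

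Xie et al. (2026) leave multi-round pipelines as a direction for future work. For a known pool and unrestricted difficulty, Theorem 1 settles their worst-case value.

**Corollary 1.** *With a total of $n$ noisy labels and $m$ gold labels, the minimax regret is of order $\min\{\Omega(\tau)^2,\ d/m\}$, with constants depending only on $U$ and $\gamma$.*

Thus gold lowers the minimax regret of a known pool by more than a constant factor only when there is enough of it to do without the pool.

### 4.2 The value of annotator diversity

Let $\ell=\log(1/\tau)$. We call a pool *dense* in a segment or box $\mathcal P$ of annotator parameters if every point of $\mathcal P$ is within $c_{\mathcal P}\ell^{-2}$ of an annotator in $\mathcal P$. The constant $c_{\mathcal P}>0$ is fixed in Appendix C.1. A dense pool in a rectangle needs only $O(\ell^4)$ annotators.

**Theorem 2.** *Let $\Gamma$ be given by (2). Constants and $o(1)$ terms depend only on $\mathcal P$ and $D$, and (ii) and (iii) hold for all sufficiently small $\tau$.*

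*(i) Fixed pool. If every $w_k\neq0$, then $\inf_{\tau>0}\Omega(\tau)>0$.*

*(ii) Diverse skills. Let $\mathcal P=[a_-,a_+]\times\{w\}$, with $a_-<a_+$ and $w>0$. There is $\omega\in(0,1)$ such that every pool contained in $\mathcal P$ has $\Omega(\tau)\ge c\,\tau^{\omega}$, and every dense pool has $\Omega(\tau)\le\tau^{\omega-o(1)}$.*

*(iii) Diverse skills and slopes. Let $\mathcal P=[a_-,a_+]\times[w_-,w_+]$, with $a_-<a_+$ and $0<w_-<w_+$. Every dense pool contained in $\mathcal P$ satisfies*

$$\tau\,e^{c\sqrt\ell}\ \le\ \Omega(\tau)\ \le\ \tau\,e^{C\sqrt\ell\,\log\ell}.$$

*The lower bound holds for every pool contained in $\mathcal P$, and the upper bound for every dense pool.*

The exponent in (ii) is a harmonic measure. Let $v$ be harmonic on the Riemann sphere outside the intervals

$$E_0=[-e^{wD},-e^{-wD}],\qquad E_1=[e^{a_-},e^{a_+}],$$

with boundary values $0$ on $E_0$ and $1$ on $E_1$. Then $\omega=\max\{v(0),v(\infty)\}$. The point $\infty$ represents an annotator who is always right, and $0$ one who is always wrong.

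Squaring $\Omega$ gives the rates in the abstract. Part (iii) requires no annotator to be accurate, and $D$ may be so large that the whole pool is usually wrong on the hardest comparisons. Extrapolating an analytic function typically costs a power of the accuracy, as in (ii). In (iii), varying the slope lets us separate the infinitely many poles of $\tanh$. These poles reach out to infinity, where the quantity we need can be read off.

Nearly parametric rates are not special to a scalar difficulty, to the logistic link or to linear scores.

**Proposition 1** (Other noise models).

*(a) Let $r_k=\tanh((a_k-\langle w_k,\delta\rangle)/2)$ with $\delta\in[-D,D]^p$ and $p$ fixed. The upper bound in Theorem 2(iii) holds for pools dense in any box in $\mathbb R^{1+p}$ with nonempty interior.*

*(b) Let $r_k=g(a_k-w_k\delta)$ with $\delta\in I$, where $g:\mathbb R\to(-1,1)$ extends to a meromorphic function on $\mathbb C$ that is not rational. The probit link is an example. Pools dense in a rectangle as in (iii) satisfy $\Omega(\tau)\le\tau^{1-o(1)}$.*

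**Proposition 2** (Other policy classes). *Suppose that Assumption 2 holds and that $P_Z$ and $\Gamma$ are known. Let $\mathcal U$ be a finite class of scores bounded by $U$ that contains $u^*=2\operatorname{artanh}t^*$. For $\alpha\in(0,1)$, put $d=\log(e|\mathcal U|/\alpha)$ in (4). Then a one-shot pipeline with budget $\mathcal B$ has regret at most $C\mathcal E/\kappa$ with probability at least $1-\alpha$, for an absolute constant $C$.*

### 4.3 Unknown annotators

If the annotators are unknown, some gold is needed in general. Multiplying $t^*$ by a constant and dividing every reliability by it leaves the law of each noisy label unchanged. The amount needed does not grow with $d$.

**Theorem 3.** *Under Assumptions 1 and 2, the procedure of Section 3.3, which does not use $\Gamma$, satisfies*

$$\mathbb E\,\mathrm{Reg}(\widehat\theta)\le\frac1{2\kappa}\Big[\min_{f:\,f_0=0}\Big\{b(f)^2+\frac{dK}{n}\|f\|_2^2\Big\}+\frac Km\Big]\le\frac K{2\kappa}\Big[\Omega(\tau)^2+\frac1m\Big].$$

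**Corollary 2.** *Suppose that Assumption 1 and model (1) hold, with symmetric flips and $|\delta|\le D$. Draw $K=\lceil\ell^5\rceil$ annotators independently from a population whose density is bounded below on a rectangle as in Theorem 2(iii). With probability tending to one as $n/d\to\infty$, the pool is such that, for every difficulty function,*

$$\mathbb E\,\mathrm{Reg}(\widehat\theta)\le\frac dn\,e^{C\sqrt\ell\log\ell}+\frac{C\ell^5}{m}.$$

*Here $C$ depends only on the rectangle, $D$ and $U$. In particular, regret $\epsilon$ is reached with $d\,\epsilon^{-1-o(1)}$ noisy labels and $O(\epsilon^{-1}\log^5(1/\epsilon))$ gold labels.*

## 5 Discussion

Once the pool is diverse enough, the difficulty of individual comparisons need not be learned at all. This changes what routing is for. An annotator with little Fisher information can be valuable because that annotator's errors respond differently to difficulty. The resulting routing also ignores the comparison, so it creates no selection bias when annotators are later evaluated.

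The results have limits. Theorem 2 is asymptotic, its constants may be large for narrow pools, and we report no experiments. Its two bounds in (iii) differ by a factor $\log\ell$ in the exponent. The rates rely on bounded difficulty and on the stated response curves, although the procedure of Theorem 3 does not. The lower bounds concern a worst-case policy class. If annotators are known to err independently, repeated labels carry further information, which we have not analyzed.

## A Related Work

**Loss correction and annotation design.** Natarajan et al. (2013) and Chowdhury et al. (2024) invert known, constant flip rates. For symmetric flips this is the case where $\Gamma$ is a single point. Xie et al. (2026) supply our noise model and labeling protocol, and they assume a correctly specified posterior. Du et al. (2026) obtain locally minimax designs when judge bias has a finite-dimensional representation. We place no restriction on how difficulty depends on the comparison.

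**Crowds and repeated labels.** Whitehill et al. (2009) and Shah et al. (2016) handle item difficulty using several conditionally independent labels per item. Liu et al. (2023) identify instance-dependent noise from three such labels. Aiyer and Shao (2026) remove the bias from heterogeneous Bradley–Terry users by repeating comparisons. Our upper bounds use one label per comparison and no independence between annotators.

**Extrapolation and optimal recovery.** Signed combinations of noise levels appear in SIMEX (Cook and Stefanski, 1994) and in zero-noise extrapolation (Mohammadipour and Li, 2025). There the experimenter controls the amplification of the noise. Theorem 1 applies the duality between linear estimators and two-point lower bounds (Donoho, 1994; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019) to adaptive annotation. Theorem 2(ii) follows the familiar power laws for analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020). We know of no earlier result like Theorem 2(iii).

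**Combining supervisors.** The projection in Section 3.3 is a form of stacking (Breiman, 1996). Li and Cai (2026) study the label cost of choosing combinations of weak supervisors. What Theorem 2 adds is that, in a diverse pool, some combination with moderate weights reproduces the clean objective almost exactly, whatever the difficulty function.

## B Proofs for Sections 4.1 and 4.3

### B.1 Upper bounds

Since $\psi''\ge\kappa$ on $[-U,U]$, the minimizer $\theta^*$ of $R^*$ satisfies $\mathrm{Reg}(\theta)\ge\frac\kappa2\|\theta-\theta^*\|^2$ on $\Theta$. Optimality in (3) gives $\mathrm{Reg}(\widehat\theta)\le\frac12\langle\widehat\theta-\theta^*,\widehat\mu-\mu\rangle$. Together these imply

$$\mathrm{Reg}(\widehat\theta)\le\|\widehat\mu-\mu\|^2/(2\kappa).\tag{5}$$

Symmetric noise gives $\mathbb E\widehat\mu_k=\mathbb E[r_kt^*\phi]$. The coordinates of $\phi$ are orthonormal, so Bessel's inequality yields

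$$\|\mathbb E\widehat\mu(f)-\mu\|\le\Big\|\Big(1-\sum_kf_kr_k\Big)t^*\Big\|_{L^2}\le b(f).$$

Also, $\widehat\mu(f)$ is a sum of $N$ independent vectors, each with second moment $\sum_k(B_k/N)(f_k/B_k)^2d$. Hence

$$\mathbb E\|\widehat\mu(f)-\mu\|^2\le b(f)^2+dV(f,B).\tag{6}$$

**Proof of Theorem 1(a).** Combine (5) and (6). ∎

**Proof of Theorem 3.** Let $\bar\mu$ be the gold average and $\Pi$ the projection onto $\mathcal S$. Then

$$\|\Pi\bar\mu-\mu\|^2=\operatorname{dist}(\mu,\mathcal S)^2+\|\Pi(\bar\mu-\mu)\|^2 .$$

The vector $\bar\mu$ is independent of $\mathcal S$, with mean $\mu$ and covariance at most $I/m$. The second term therefore has mean at most $K/m$. The first is at most $\|\widehat\mu(f)-\mu\|^2$ for every $f$ with $f_0=0$. Apply (5), (6) and $\|f\|_2\le\|f\|_1$. ∎

**Proof of Corollary 2.** Cut the rectangle into $O(\ell^4)$ equal cells of diameter at most $c_{\mathcal P}\ell^{-2}$. Each has population probability at least $c\ell^{-4}$. All cells contain an annotator with probability at least $1-C\ell^4e^{-c\ell}$, and the pool is then dense. Apply Theorems 2(iii) and 3. ∎

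### B.2 Proof of Theorem 1(b)

Assume $\mathcal E>0$, and note that $\mathcal E\le1$.

**Step 1: a direction that no workload detects.** Identify $r\in\Gamma$ with $(1,r)\in\mathbb R^{K+1}$, and let $\mathcal G=\operatorname{conv}(\Gamma\cup-\Gamma)$. Then $b(f)=\max_{g\in\mathcal G}(g_0-\langle f,g\rangle)$.

For all $f$ and $B$ we have $\sqrt{\mathcal E}\,b(f)+dV(f,B)\ge\mathcal E$. This is clear if $b(f)\ge\sqrt{\mathcal E}$, and otherwise it follows from (4). For fixed $B$, apply the minimax theorem in $(f,g)$ and minimize over $f$. This gives

$$\max_{g\in\mathcal G}\Big\{\sqrt{\mathcal E}\,g_0-\frac{\mathcal E}{4d}\sum_kB_kg_k^2\Big\}\ge\mathcal E .$$

The expression is concave in $g$ and linear in $B$. A second use of the minimax theorem gives a single $g$ that works for all $B\in\mathcal B$. It satisfies $g_0\ge\sqrt{\mathcal E}$ and $\sum_kB_kg_k^2\le4dg_0/\sqrt{\mathcal E}$. After multiplying $g$ by $\sqrt{\mathcal E}/g_0\le1$, we have

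$$g\in\mathcal G,\qquad g_0=\sqrt{\mathcal E},\qquad \sum_kB_kg_k^2\le4d\quad\text{for all }B\in\mathcal B.\tag{7}$$

**Step 2: two label distributions.** Write $g=\alpha r'-(1-\alpha)r''$ with $\alpha\in[0,1]$ and $r',r''\in\operatorname{conv}\Gamma$. Put $\bar r=\alpha r'+(1-\alpha)r''$. For small $\lambda>0$ and $s=\pm1$, the vector

$$r^s=\frac{\bar r+s\lambda g}{1+s\lambda g_0}$$

is a convex combination of $r'$ and $r''$. It is therefore the mean of a finitely supported law $Q_s$ on $\Gamma$. Set

$$t_\circ=\tfrac12\tanh\tfrac U2,\qquad c_\circ=\tfrac{1+\gamma}2,\qquad t_s=t_\circ(1+s\lambda g_0),\qquad c_s=\frac{c_\circ}{1+s\lambda g_0}.$$

Take $\lambda\le1$ small enough that $c_s\in[(1+3\gamma)/4,(3+\gamma)/4]$.

For a comparison with sign $s$ and profile $r$, draw independent signs $L^*,\xi,\zeta_1,\dots,\zeta_K$ with means $t_s,c_s,r_1/c_s,\dots,r_K/c_s$. Put $W=L^*\xi$ and $L_k=W\zeta_k$. Then $L_kL^*$ is independent of $L^*$ and has mean $r_k$, as Assumption 2 requires.

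The mean of $W$ is $t_\circ c_\circ$, which does not depend on $s$. If $r\sim Q_s$, then given $W$ the label $L_k$ is independent of $L^*$, and

$$\mathbb E[L_k\mid W]=\frac{W(\bar r_k+s\lambda g_k)}{c_\circ},\qquad \mathbb E[L^*\mid W]=\frac{t_s+Wc_s}{1+Wt_\circ c_\circ}.$$

These means are bounded away from $\pm1$ in terms of $U$ and $\gamma$. Changing $s$ moves them by $O(\lambda|g_k|)$ and $O(\lambda g_0)$, respectively. So, given $W$, a label from source $k\ge0$ contributes at most $C\lambda^2g_k^2$ to the Kullback–Leibler divergence between the two signs.

If $\Gamma$ is convex, take $Q_s$ to be a point mass. All $K+1$ labels are then independent given $W$, so this bound also applies to several requests on one comparison.

**Step 3: many copies.** Let $Z=(J,X)$ be uniform on $\{1,\dots,d\}\times[0,1]$, with $\phi(Z)=e_J$ and $\Theta=[-U,U]^d$. For $s\in\{\pm1\}^d$, use sign $s_j$ on cell $J=j$. Split each cell into $M$ equal bins, and give each bin an independent profile drawn from $Q_{s_j}$. Every realization is a valid instance.

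The pipeline draws a fixed number of comparisons. As $M\to\infty$, the probability that two of them share a bin tends to zero. Regret and label counts are bounded, and $\mathcal B$ is closed and convex. It therefore suffices to treat the limit in which comparisons have independent profiles, and the expected counts still lie in $\mathcal B$.

Reveal every $W$ to the pipeline. Let $P_s$ be the law of its transcript, and let $s^{(j)}$ be $s$ with coordinate $j$ flipped. Let $N_k$ count the requests to source $k$. The chain rule and (7) give

$$\sum_{j=1}^d\mathrm{KL}(P_s\,\|\,P_{s^{(j)}})\le C\lambda^2\sum_k\mathbb E_s[N_k]\,g_k^2\le4C\lambda^2d .$$

Choose $\lambda$ so that $4C\lambda^2\le1/2$. By Pinsker's and Jensen's inequalities, the total variation distance between neighbors is at most $1/2$ on average. For uniform $s$, any estimator therefore gets at least a quarter of the signs wrong in expectation.

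The class is well specified, so Pinsker's inequality also gives

$$\mathrm{Reg}(\widehat\theta)\ge\frac1{2d}\sum_j\big(t_{s_j}-\tanh(\widehat\theta_j/2)\big)^2 .$$

Estimate $s_j$ by the sign of $\tanh(\widehat\theta_j/2)-t_\circ$. Each mistake contributes at least $t_\circ^2\lambda^2\mathcal E$ to the sum. The average regret is thus at least $t_\circ^2\lambda^2\mathcal E/8$. ∎

**Proof of Corollary 1.** Using only annotators or only gold shows that $\mathcal E\le\min\{\Omega^2,d/m\}$. Conversely, if $|f_0|\ge1/2$, the objective in (4) is at least $d/(4m)$. Otherwise, dividing $f_1,\dots,f_K$ by $1-f_0$ shows that it is at least $(1-f_0)^2\Omega^2/2\ge\Omega^2/8$. Apply Theorem 1. ∎

## C Proof of Theorem 2

### C.1 Duality and discretization

We use four classical facts. For the last, and for Harnack's inequality, see Ransford (1995).

- A function that is holomorphic and bounded on a fixed neighborhood of a real box has polynomial approximations of degree $O(j)$ with uniform error $e^{-j}$ on the box (Bernstein).
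- A polynomial $P$ of degree $p$ satisfies $\|P'\|_{[-1,1]}\le p^2\|P\|_{[-1,1]}$ (Markov).
- It also satisfies $|P(\zeta)|\le e^{p|\zeta|}\|P\|_{[-1,1]}$ for $\zeta\in\mathbb C$. This follows from Bernstein's growth bound, since $|\zeta\pm\sqrt{\zeta^2-1}|\le e^{|\zeta|}$.
- If a holomorphic function is bounded by $C$ on a domain and by $\epsilon\le C$ on a boundary set with harmonic measure $v$, then it is bounded by $\epsilon^{v(\zeta)}C^{1-v(\zeta)}$ at $\zeta$ (the two-constants theorem).

For a real signed measure $\nu$ on $I$, with total variation $\|\nu\|$, define

$$\Phi_\nu(a,w)=\int\tanh\frac{a-w\delta}2\,d\nu(\delta).$$

When $f_0=0$ we have $b(f)=\max_{\|\nu\|\le1}\{\nu(I)-\sum_kf_k\Phi_\nu(a_k,w_k)\}$. The minimax theorem therefore gives

$$\Omega(\tau)=\max\Big\{\nu(I):\ \|\nu\|\le1,\ \ \max_k|\Phi_\nu(a_k,w_k)|\le\tau\Big\}.\tag{8}$$

**Lemma 1.** *Let $F$ be holomorphic and bounded by a fixed constant on a fixed neighborhood of a real box $Q$ with nonempty interior. Every partial derivative of order $M$, with $1\le M\le\ell/4$, satisfies*

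$$\|\partial^MF\|_Q\le(C\ell^2)^M\big(\|F\|_Q+e^{-\ell}\big).$$

*Proof.* Take $P_j$ of degree at most $Cj$ with $\|F-P_j\|_Q\le e^{-j}$, and let $j_0=\lceil\ell\rceil$. Write $F=P_{j_0}+\sum_{j>j_0}(P_j-P_{j-1})$. Markov's inequality bounds the derivative by

$$(Cj_0^2)^M\Big(\|F\|_Q+e^{-\ell}+4\sum_{j>j_0}(j/j_0)^{2M}e^{-j}\Big).$$

Since $(j/j_0)^{2M}\le e^{(j-j_0)/2}$, the sum is $O(e^{-\ell})$. ∎

Let $\nu$ be feasible in (8). Then $|\Phi_\nu|\le1$ wherever $|\operatorname{Im}a|+D|\operatorname{Im}w|\le\pi/2$. For a dense pool, Lemma 1 with $M=1$ gives $\|\Phi_\nu\|_{\mathcal P}\le\tau+Cc_{\mathcal P}(\|\Phi_\nu\|_{\mathcal P}+\tau)$. Fix $c_{\mathcal P}$ so that $Cc_{\mathcal P}\le1/2$. Then

$$\|\Phi_\nu\|_{\mathcal P}\le3\tau.\tag{9}$$

### C.2 The upper bound in (iii)

We show that $\|\nu\|\le1$ and (9) imply $|\nu(I)|\le\tau e^{C\sqrt\ell\log\ell}$. Throughout, $\ell$ is large.

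**Step 1: expansion over the poles.** Let $(a_\circ,w_\circ)$ be the center of $\mathcal P$. Substitute

$$a=\frac{a_\circ+\pi x}{y},\qquad w=\frac{w_\circ}y,\qquad \delta'=\frac{w_\circ\delta-a_\circ}{\pi},$$

so that $a-w\delta=\pi(x-\delta')/y$. For some $\eta>0$, the box $Q=[-\eta,\eta]\times[1,1+\eta]$ maps into $\mathcal P$. Regard $\nu$ as a measure in $\delta'$, supported in some $[-D',D']$, and drop the prime on $\delta$.

Below, $j$ and $j'$ range over the odd integers of both signs. The partial fraction expansion of $\tanh$ gives

$$F(x,y):=\frac\pi{2y}\int\tanh\frac{\pi(x-\delta)}{2y}\,d\nu=\sum_j\int\frac{d\nu(\delta)}{x+\mathrm ijy-\delta}.$$

The symmetric partial sums converge uniformly on a complex neighborhood of $Q$, and $\|F\|_Q\le5\tau$.

Define the compact set

$$S=\{0\}\cup\{1/(jy):\ j\text{ odd},\ 1\le y\le1+\eta\}.$$

The intervals $[j,j(1+\eta)]$ and $[j+2,(j+2)(1+\eta)]$ meet once $j\ge2/\eta$. Hence $S$ contains an interval $[-\rho,\rho]$, with $0<\rho\le1/(8D')$ independent of $\ell$. This is where the diversity of slopes is essential.

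Let $p=\lceil2\ell\rceil$, let $J$ be the least positive odd integer with $10J^2\ge e^2p/\rho$, and let $M=11J+2$. Both $J$ and $M$ are of order $\sqrt\ell$. Put

$$h(\xi)=\int(1+\mathrm i\delta\xi)^{-M-1}\,d\nu(\delta),\qquad H=\max_S|h|.$$

Since $h(0)=\nu(I)$, it suffices to bound $H$. We may assume $H>\tau$.

Fix $y\in[1,1+\eta]$ and write $h_j=h(1/(jy))$. For $0\le i<M$, termwise differentiation gives

$$\partial_x^{\,i+1}\partial_y^{\,M-1-i}F(0,y)=(-1)^MM!\,y^{-M-1}\sum_j(\mathrm ij)^{-2-i}h_j .$$

By Lemma 1, every polynomial $q$ of degree less than $M$ satisfies

$$\Big|\sum_jj^{-2}q(1/j)\,h_j\Big|\le\|q\|_1\,\ell^{CM}\tau,\tag{10}$$

where $\|q\|_1$ is the sum of the absolute values of its coefficients.

**Step 2: near zero, $h$ has low degree.** On $|\xi|\le4\rho$ we have $|h|\le2^{M+1}$. Its Taylor polynomial $P(\xi)=\sum_{i\le p}c_i\xi^i$ therefore satisfies

$$|h-P|\le2^{M+1}4^{-p}\le\tau^2\quad\text{on }[-\rho,\rho].$$

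In particular $|P|\le2H$ there. The growth bound gives $|P(\zeta)|\le2He^{p|\zeta|/\rho}$. Cauchy's estimate on the circle of radius $i\rho/p$ then yields $|c_i|\le2H(ep/(\rho i))^i$ for $i\ge1$.

Let $T$ be the truncation of $P$ at degree $10J$. If $i>10J$ and $|\xi|\le1/J$, the choice of $J$ gives $|c_i\xi^i|\le2He^{-i}$. Consequently

$$|h-T|\le3He^{-10J}\ \text{ on }[-1/J,1/J],\qquad \|T\|_1\le H\ell^{CM}.\tag{11}$$

**Step 3: the distant poles.** Let

$$\pi_J(\xi)=\prod_{|j|\le J}(1-j\xi)=\prod_{0<j\le J}(1-j^2\xi^2).$$

This polynomial has degree $J+1$ and vanishes at $1/j$ for $|j|\le J$. For $|j|>J$,

$$1\ge\pi_J(1/j)\ge\pi_J\Big(\frac1{J+2}\Big)=\frac{2^{J+1}(J+1)!}{(J+2)^{J+1}}\ge e^{-J-1}.$$

Let $\overline T$ be $T$ with conjugated coefficients. Apply (10) to $q(\xi)=\pi_J(\xi)\overline T(\xi/y)$, whose degree is at most $M-1$. Using (11) and $\sum_{|j|>J}j^{-2}\le1$, we obtain

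$$\sum_{|j|>J}j^{-2}\pi_J(1/j)\,|h_j|^2\le H\Lambda\tau+3H^2e^{-10J}.$$

Here $\Lambda=\ell^{C'M}$ for a constant $C'$, which we also take large enough that $(1+J)^J\ell^{CM}\le\Lambda$.

Suppose, for a contradiction, that $H>\Lambda\tau e^{10J}$. Then

$$\sum_{|j|>J}j^{-2}|h_j|^2\le4e^{1-9J}H^2\le e^{-8J}H^2 .$$

This has two consequences, the second by Cauchy–Schwarz:

$$|h_j|\le H/4\ \text{ for }J<|j|\le e^J,\qquad \sum_{|j|>J}j^{-2}|h_j|\le e^{-4J}H.\tag{12}$$

**Step 4: the nearby poles.** For $|j|\le J$, take $q(\xi)=\pi_J(\xi)/(1-j\xi)$. It vanishes at $1/j'$ for every other $|j'|\le J$. It also satisfies $\|q\|_1\le(1+J)^J$ and $|q(1/j')|\le2^J$ for $|j'|>J$. If $i$ of the other odd integers in $[-J,J]$ lie below $j$, then

$$|q(1/j)|=\frac{2^J\,i!\,(J-i)!}{|j|^J}\ge\frac{J!}{J^J}\ge e^{-J}.$$

By (10) and (12),

$$|h_j|\le J^2e^J\big(\Lambda\tau+2^Je^{-4J}H\big)\le H/4 .$$

**Step 5: conclusion.** Steps 3 and 4 hold for every $y\in[1,1+\eta]$. Hence $|h|\le H/4$ at every point of $S$ with $|\xi|\ge e^{-J}$, including $e^{-J}$ itself. For $|\xi|\le e^{-J}$, Markov's inequality for $P$ gives

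$$|h(\xi)-h(e^{-J})|\le2\tau^2+4e^{-J}Hp^2/\rho\le H/4,$$

because $p=O(J^2)$. Thus $H\le H/2$, a contradiction. We conclude that

$$|\nu(I)|\le H\le\Lambda e^{10J}\tau=\tau\,e^{O(\sqrt\ell\log\ell)}.$$

By (8), this proves the upper bound. ∎

### C.3 Part (i) and the lower bound in (iii)

For weights $f$ with $f_0=0$, let $G(\zeta)=\sum_kf_k\tanh((a_k-w_k\zeta)/2)$.

**Part (i).** The functions $G$ form a finite-dimensional, hence closed, subspace of $C(I)$. If $G=1$ on $I$, then $G=1$ on $\mathbb R$ by analyticity. But $G(+\infty)=-G(-\infty)$ when every slope is nonzero. So $\inf_fb(f)>0$. ∎

**Lower bound in (iii).** Choose $X_0>D$ with $w_-X_0\ge\max\{|a_-|,|a_+|\}+2$. On the domain

$$\mathcal D=\{|\operatorname{Im}\zeta|<\pi/(2w_+)\}\cup\{|\operatorname{Re}\zeta|>X_0\},$$

each $\tanh$ term is holomorphic and bounded by 2. Thus $|1-G|\le1+2\|f\|_1$ on $\mathcal D$, and $|1-G|\le b(f)$ on $I$.

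The harmonic measure of $I$ in $\mathcal D\setminus I$ is a positive harmonic function on each of the two half-planes. By Harnack's inequality it is at least $c_1/X$ at $\pm X$, for $X\ge X_0+1$. If $b(f)\le1$, the two-constants theorem gives

$$|1-G(\pm X)|\le(1+2\|f\|_1)\,b(f)^{c_1/X}.$$

On the other hand, $|G(X)+G(-X)|\le C\|f\|_1e^{-w_-X}$. Therefore

$$2\le2(1+2\|f\|_1)\,b(f)^{c_1/X}+C\|f\|_1e^{-w_-X}.$$

Suppose that $b(f)+\tau\|f\|_1\le\tau e^{c\sqrt\ell}$. For large $\ell$ we then have $\|f\|_1\le e^{c\sqrt\ell}$ and $b(f)\le e^{-\ell/2}$. Take $X=\sqrt\ell$ and $c<\min\{c_1/2,w_-\}$. The right side tends to zero, a contradiction. ∎

### C.4 Part (ii)

Put $\lambda=e^a\in E_1$ and $s=-e^{w\delta}\in E_0$, and regard $\nu$ as a measure in $s$. Then

$$\Phi_\nu(\lambda)=\int_{E_0}\frac{\lambda+s}{\lambda-s}\,d\nu(s).$$

This function is holomorphic on the sphere outside $E_0$, and $\Phi_\nu(\infty)=-\Phi_\nu(0)=\nu(I)$.

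**Upper bound.** Let $\nu$ be feasible in (8) for a dense pool, and fix $\epsilon\in(0,\omega)$. On $\{v\ge\epsilon\}$ we have $|\Phi_\nu|\le C_\epsilon$, and on $E_1$ we have (9). Apply the two-constants theorem on $\{\epsilon<v<1\}$, at whichever of $0$ and $\infty$ has $v=\omega$. This gives $|\nu(I)|\le C_\epsilon(3\tau)^{(\omega-\epsilon)/(1-\epsilon)}$. Since $\epsilon$ is arbitrary, the bound follows.

**Lower bound.** Map the complement of $E_0\cup E_1$ conformally by $\varphi$ onto an annulus $\{R^{-1}<|\zeta|<1\}$, with $|\varphi|=R^{-v}$. After a rotation, $\varphi$ commutes with complex conjugation. For an integer $j\ge1$, set

$$\Psi=\varphi^j+R^{-2j}\varphi^{-j}.$$

Then $|\Psi|\le2$, and $\operatorname{Im}\Psi\to0$ at $E_1$. By Schwarz reflection, $\Psi$ extends holomorphically across $E_1$; the endpoints are removable because $\Psi$ is bounded. On $E_1$ we have $|\Psi|\le2R^{-j}$. At $0$ and $\infty$ the value of $\varphi$ is real, so $|\Psi|\ge R^{-j\omega}$ at both points.

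Let $\chi$ map the complement of $E_0$ conformally onto the unit disc, commuting with conjugation, with $\chi(\infty)=0$. Choose real $\alpha,\beta$ so that $\Phi=(\alpha+\beta\chi)\Psi$ satisfies

$$\Phi(\infty)=-\Phi(0)=R^{-j\omega}.$$

Then $|\alpha|\le1$ and $|\beta|\le2/|\chi(0)|$, so $\Phi$ is bounded uniformly in $j$. Shrinking the contour in Cauchy's formula onto $E_0$ gives

$$\Phi(\lambda)=\Phi(\infty)+\int_{E_0}\frac{y(s)}{\lambda-s}\,ds,$$

with a real density $y$ that is bounded uniformly in $j$.

Set $d\nu=y(s)\,ds/(2s)$. Evaluating at $\lambda=0$ shows that $\nu(I)=R^{-j\omega}$, and then $\Phi_\nu=\Phi$. Moreover $\|\nu\|\le C$ and $|\Phi_\nu|\le CR^{-j}$ on $E_1$. Take the least $j$ with $R^{-j}\le\tau$. Then $\nu/C$ is feasible in (8) for every pool in $\mathcal P$, so $\Omega(\tau)\ge(\tau/R)^\omega/C$. ∎

## D Proofs of the Extensions

**Proof of Proposition 1.** In both models, (8) and (9) follow as in Appendix C.1, with $c_{\mathcal P}$ now depending on the model.

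(a) Take an interior point $(a_\circ,w_\circ)$ of the box with $w_\circ\ne0$. The box contains $(a,\lambda w_\circ)$ for all $(a,\lambda)$ in a rectangle around $(a_\circ,1)$. These annotators depend on $\delta$ only through $\langle w_\circ,\delta\rangle$. Push $\nu$ forward under this map, which preserves its mass and does not increase its total variation. Then apply Appendix C.2.

(b) Fix $R>w_+$. Choose a nonzero polynomial $P$, of degree $M$, such that $Pg$ has no poles in $|s|\le\max\{|a_-|,|a_+|\}+RD$. Put $\widetilde g=(Pg)^{(M)}$. Since $g$ is not rational, $\widetilde g(a)\ne0$ for some $a\in[a_-,a_+]$.

By the Leibniz rule, $\widetilde g$ is a linear combination of terms $s^jg^{(i)}(s)$ with $j\le i\le M$. For $s=a-w\delta$,

$$\int s^jg^{(i)}(s)\,d\nu=\partial_\lambda^j\partial_t^{\,i-j}\,\Phi_\nu(\lambda a+t,\lambda w)\Big|_{\lambda=1,\,t=0}.$$

By Lemma 1 and (9), the function $\widetilde\Phi(w)=\int\widetilde g(a-w\delta)\,d\nu$ is at most $C_R\ell^{2M}\tau$ in modulus on $[w_-,w_+]$. It is also holomorphic and bounded by $C_R$ on $|w|<R$.

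Let $v_R$ be the harmonic measure of $[w_-,w_+]$ in this disc, seen from $0$. The two-constants theorem gives

$$|\widetilde g(a)\,\nu(I)|=|\widetilde\Phi(0)|\le C_R(\ell^{2M}\tau)^{v_R}.$$

Since $v_R\to1$ as $R\to\infty$, the claim follows. ∎

**Proof of Proposition 2.** We use a median-of-means tournament (Lugosi and Mendelson, 2020). Let $(f,B)$ solve (4), and let $G$ be the least odd integer with $G\ge8d$. Take $N$ divisible by $G$ and split the comparisons into $G$ equal blocks. For $u,u'\in\mathcal U$, let $T(u,u')$ be the median over blocks of

$$G\sum_{i\in\text{block}}\frac{f_{A_i}}{B_{A_i}}\,\widetilde L_i\,(u-u')(Z_i),$$

where unlabeled comparisons contribute zero.

Each block statistic has mean within $b(f)\|u-u'\|$ of $\mathbb E[t^*(u-u')]$, and variance at most $GV(f,B)\|u-u'\|^2$. Here norms are in $L^2(P_Z)$. Put $s=b(f)+2\sqrt{GV(f,B)}\le C\sqrt{\mathcal E}$. By Chebyshev's and Hoeffding's inequalities,

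$$\big|T(u,u^*)-\mathbb E[t^*(u-u^*)]\big|\le s\|u-u^*\|$$

fails with probability at most $e^{-G/8}$ for each $u$. It therefore holds for all $u\in\mathcal U$ with probability at least $1-\alpha$.

Define the antisymmetric function $\Delta(u,u')=\mathbb E\psi(u)-\mathbb E\psi(u')-T(u,u')/2$. Let $\widehat u$ minimize $\max_{u'}\Delta(u,u')$. Since $\mathrm{Reg}(u)\ge\frac\kappa2\|u-u^*\|^2$, on the event above every $u$ satisfies

$$\Delta(u,u^*)\ge\mathrm{Reg}(u)-\frac s2\|u-u^*\|\ge\frac12\mathrm{Reg}(u)-\frac{s^2}{4\kappa}.$$

Hence $\max_{u'}\Delta(u^*,u')\le s^2/(4\kappa)$, and so $\Delta(\widehat u,u^*)\le s^2/(4\kappa)$. It follows that $\mathrm{Reg}(\widehat u)\le s^2/\kappa$. ∎
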